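\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ou}{\mathcal{O}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Ao}{\mathcal{A}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\id}{\operatorname{id}}

\title{Conical Points of Domains which minimize the first Buckling Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a domain which minimizes the buckling load among the subsets of given measure of a container in $\R^n$ can have a conical point on its free boundary. We prove that this is impossible for $3\le n\le 6$. The reason is that in these dimensions the blow-up problem, a fourth order Alt--Caffarelli problem, has no stable cone with smooth cross-section except for the half-space. This rigidity is lost in higher dimensions. We construct explicit sign changing solutions whose free boundary is a double cone, and show that they are stable for $n=10$ and minimize the energy for all large $n$.
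\end{abstract}

\section{Introduction}

G.~P\'olya and G.~Szeg\H{o} conjectured in 1951 that the ball has the smallest buckling load among all clamped plates of given measure \cite{PS}. K.~Stollenwerk confined the plates to a container and treated the question, for $n\in\{2,3\}$, as a free boundary problem for the eigenfunction \cite{St}. Section~5 of that work considers two kinds of irregular free boundary points. The first are tips of circular cones, whose opening angle is estimated from below. The second are branch points, near which the eigenfunction takes both signs.

Recent preprints of G.~Dai, Y.~Sun and Y.~Zhang prove the conjecture for $n\ge3$ \cite{DSZ1,DSZ2}. This identifies the optimal domain whenever the container holds a ball of the prescribed measure. In other containers the free boundary remains unknown. We ask \emph{which cones can occur on it at all}.

In the plane, J.~Lamboley and M.~Nahon showed that at a point of density less than one the free boundary is either regular or has a corner of opening about $1.43\pi$ \cite{LN}. Their analysis is two-dimensional. In arbitrary dimension, H.-Ch.~Grunau and M.~M\"uller studied the functional which governs the blow-ups \cite{GM1} and found global minimizers whose Laplacian is constant on the support, among them the half-space solution \cite{GM2}. To our knowledge, singular cones have not been studied for $n\geq 3$. For the second order problem of H.\,W.~Alt and L.\,A.~Caffarelli \cite{AC} they are a classical subject. Minimizing cones are flat for $n=3$ \cite{CJK}, for $n=4$ \cite{JS} and, by a recent preprint, for $n\le6$ \cite{OAI}, while a singular one exists for $n=7$ \cite{DJ}. That theory deals with nonnegative solutions and has a comparison principle at its disposal. Neither is available for plates.

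We prove that an optimal domain has no conical points if $3\le n\le6$, whatever the smooth cross-section of the cone (Theorem~\ref{thm:main}). In particular, the only opening angle which a circular cone in $\R^3$ can have in \cite{St} is $\pi$. This follows from a classification of stable cones (Theorem~\ref{thm:flat}), which fails for $n=10$ (Theorem~\ref{thm:ten}). For large $n$ we obtain a minimizer of the blow-up problem whose free boundary is smooth except for one conical branch point (Theorem~\ref{thm:min}). What remains open is listed in Remark~\ref{rem:open}.

Testing stability with a subsolution is the strategy of J.~Simons \cite{Si} and of \cite{CJK,JS}. Here the subsolution is not the test function itself, but the right hand side of an equation for it. This is suggested by G.~Fichera's duality principle for the biharmonic Steklov problem \cite{Fi}. Minimality is proved by a calibration which combines a multiplier of Rellich type with Hardy's inequality. We do not use the regularity statements of \cite{St}; see the comment in \cite[Section~1.3]{LN}.

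Let $n\ge3$, let $D\subset\R^n$ be bounded, open and connected, and fix $0<\omega_0<|D|$. In the notation of \cite{St}, we put
\[
 \J(v):=\frac{\int_D|\Delta v|^2\,dx}{\int_D|\nabla v|^2\,dx},\qquad \Ou(v):=\{v\neq0\},
\]
and consider the problem
\begin{equation}\tag{$P$}\label{P}
\boxed{\text{Minimize $\J$ among all $v\in H^{2,2}_0(D)\setminus\{0\}$ with $|\Ou(v)|\le\omega_0$.}}
\end{equation}
The direct method gives a solution $u$, and $\Ou(u)$ is the optimal domain. With $E(v,B_R):=\int_{B_R}|\Delta v|^2dx+|\Ou(v)\cap B_R|$, the blow-up problem reads
\begin{equation}\tag{$P_0$}\label{P0}
\boxed{\begin{gathered}
\text{Find $U\in H^{2,2}_{loc}(\R^n)$ with $E(U,B_R)\le E(U+\phi,B_R)$}\\
\text{for all $R>0$ and all $\phi\in H^{2,2}_0(B_R)$.}
\end{gathered}}
\end{equation}

\begin{definition}\label{def:conical}
A regular cone is a set $\Co=\{r\theta: r>0,\ \theta\in\Sigma\}$, where $\Sigma\subset S^{n-1}$ is open, has a nonempty $C^\infty$ boundary and lies locally on one side of it. A point $x_0\in D$ is a conical point of $\Ou(u)$ if, for some sequence $r_k\searrow0$, the sets $(\Ou(u)-x_0)/r_k$ converge locally in measure to a regular cone which is not a half-space.
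\end{definition}

We do not assume that $\Sigma$ is connected, nor that the free boundary near $x_0$ has any regularity. Throughout, $\nu$ is the outer normal, $\partial\Co$ stands for the boundary without the vertex, and $\nabla_S$, $\Delta_S$ act on the sphere. We often use that the first and second derivatives of an $H^{2,2}$ function vanish almost everywhere on its zero set.

\section{Blow-up at a Conical Point}

In this section we pass from \eqref{P} to a homogeneous solution of \eqref{P0}. Let $u$ solve \eqref{P} and set
\[
 \Lambda:=\J(u),\qquad \F(v):=\int_D|\Delta v|^2-\Lambda|\nabla v|^2\,dx,\qquad \Uu:=\Delta u+\Lambda u.
\]
Then $\F(u)=0$, and $\F(v)\ge0$ whenever $|\Ou(v)|\le|\Ou(u)|$. We first replace the volume condition by a penalty term in small balls. Restoring the volume by a distant deformation is a classical device, cf.~\cite{AAC}.

\begin{lemma}\label{lem:pen}
There is a $\lambda>0$ with the following property. Each point of $D$ has a neighbourhood $V$ and a constant $C$ such that
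\begin{equation}\label{eq:pen}
 \F(v)+\lambda\bigl(|\Ou(v)|-|\Ou(u)|\bigr)\ge-Cr^{2n}
\end{equation}
for all balls $B_r\subset V$ and all $v\in u+H^{2,2}_0(B_r)$. Moreover, $D^2u\in BMO_{loc}(D)$.
\end{lemma}

\begin{proof}
For $X\in C_c^\infty(D,\R^n)$ let $u_t:=u\circ(\id+tX)^{-1}$. By a change of variables, $\F(u_t)$ and $|\Ou(u_t)|$ are smooth in $t$. Their derivatives at $0$ are linear functionals $a(X)$ and $b(X)=\int_{\Ou(u)}\dv X$. Since $0<|\Ou(u)|<|D|$ and $D\setminus\{x_0\}$ is connected, for each $x_0\in D$ there is an $X$ which vanishes near $x_0$ and has $b(X)=1$. As $b<0$ implies $a\ge0$, we have $a=-\lambda b$ for some $\lambda\ge0$.

Fix such an $X$ and a small ball $V$ around $x_0$ on which it vanishes. Given $v$, put $\delta:=|\Ou(v)|-|\Ou(u)|$, so that $|\delta|\le|B_r|$. Choose $t=-\delta+O(\delta^2)$ with $|\Ou(u_t)|=|\Ou(u)|-\delta$. Then $|\Ou(u_t+v-u)|=|\Ou(u)|$, and hence
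\[
 0\le\F(u_t+v-u)=\F(v)+\F(u_t)=\F(v)+\lambda\delta+O(\delta^2).
\]
This is \eqref{eq:pen}.

Next, decompose $\Uu=h-\Delta\phi$ orthogonally in $L^2(B_r)$, with $h$ harmonic and $\phi\in H^{2,2}_0(B_r)$. Then $\F(u+\phi)\le\int 2\,\Uu\Delta\phi+|\Delta\phi|^2=-\int|\Delta\phi|^2$, and \eqref{eq:pen} gives
\[
 \int_{B_r}|\Uu-h|^2\le\lambda|B_r|+Cr^{2n}.
\]
Let $\Phi_j(r)$ be the squared distance in $L^2(B_r)$ from $\Uu$ to the polynomials of degree at most $j$. The interior estimates for $h$ yield, for concentric balls,
\[
 \Phi_j(r')\le C(r'/r)^{n+2j+2}\,\Phi_j(r)+C(\lambda r^n+r^{2n}),\qquad r'\le r,\quad j=0,1.
\]
By the iteration lemma \cite[Chapter III, Lemma 2.1]{Gi}, $\Phi_0(r)\le Cr^n$ locally uniformly in the centre. Thus $\Uu\in BMO_{loc}$. The Calder\'on--Zygmund estimates show first that $u$ is locally bounded, and then that $D^2u\in BMO_{loc}$.

Finally, suppose $\lambda=0$. Since $2n\ge n+3$, the same iteration gives $\Phi_1(r)\le Cr^{n+3}$, so $\Uu\in C^{1,1/2}_{loc}(D)$ by Campanato's theorem. In the open set $\{\Uu\ne0\}$ we have $u\neq0$ almost everywhere. All perturbations supported there are therefore admissible, and $\Uu$ is harmonic there. By a theorem of J.~Kr\'al \cite{Kr}, a $C^1$ function which is harmonic outside its zero set is harmonic. Hence $u$ is analytic in $D$. It vanishes on a set of positive measure, so $u\equiv0$, a contradiction.
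\end{proof}

\begin{definition}
A conical solution on a regular cone $\Co$ is a $2$-homogeneous function $U$ which vanishes outside $\Co$, is smooth on $\overline\Co\setminus\{0\}$ and satisfies
\[
 \Delta^2U=0\ \text{ in }\Co,\qquad U=|\nabla U|=0\ \text{ and }\ |\Delta U|=1\ \text{ on }\partial\Co .
\]
We write $w:=\Delta U$ on $\overline\Co\setminus\{0\}$.
\end{definition}

Such a function lies in $H^{2,2}_{loc}(\R^n)$ and, being analytic, is nonzero almost everywhere in $\Co$. The function $w$ is $0$-homogeneous and harmonic on $\Sigma$, with boundary values $\pm1$. Hence $|w|\le1$, and
\begin{equation}\label{eq:bdry}
 D^2U=w\,\nu\otimes\nu,\qquad \partial_\nu w=w\,|\nabla w|\qquad\text{on }\partial\Co .
\end{equation}
The homogeneity of the blow-up needs no monotonicity formula. It is inherited from the cone.

\begin{lemma}\label{lem:blowup}
Let $x_0$, $r_k$ and $\Co$ be as in Definition~\ref{def:conical}. A subsequence of $u_k(x):=\lambda^{-1/2}r_k^{-2}u(x_0+r_kx)$ converges weakly in $H^{2,2}_{loc}(\R^n)$ to a conical solution on $\Co$ which solves \eqref{P0}.
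\end{lemma}

\begin{proof}
There is a $c>0$ such that $|\{u_k=0\}\cap B_R|\ge c|B_R|$ for each $R$ and all $k\ge k(R)$. The $BMO$ bound and Poincar\'e's inequality then give, for large $k$,
\begin{equation}\label{eq:growth}
 \int_{B_R}|D^2u_k|^2+R^{-2}|\nabla u_k|^2+R^{-4}u_k^2\,dx\le CR^n,
\end{equation}
with $C$ independent of $R$. A subsequence converges weakly in $H^{2,2}_{loc}$ and strongly in $H^{1,2}_{loc}$. Its limit $U$ satisfies \eqref{eq:growth} for all $R$ and vanishes almost everywhere outside $\Co$.

Let $v\in U+H^{2,2}_0(B_R)$ and $R'>R$. Choose $\zeta\in C_c^\infty(B_{R'},[0,1])$ with $\zeta=1$ on $B_R$, and put $v_k:=\zeta v+(1-\zeta)u_k$. Rescaling \eqref{eq:pen} gives $E(u_k,B_{R'})\le E(v_k,B_{R'})+o(1)$. Since $\Delta v_k-\zeta\Delta v-(1-\zeta)\Delta u_k\to0$ in $L^2$, convexity yields
\[
 \int\zeta|\Delta u_k|^2+|\Ou(u_k)\cap B_R|\le\int\zeta|\Delta v|^2+|\Ou(v)\cap B_R|+|B_{R'}\setminus B_R|+o(1).
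\]
Letting $k\to\infty$ and then $R'\searrow R$, we find $\int_{B_R}|\Delta U|^2+|\Co\cap B_R|\le E(v,B_R)$. The choice $v=U$ shows that $\Ou(U)=\Co$ up to a nullset. Thus $U$ solves \eqref{P0}.

It follows that $U$ is biharmonic in $\Co$ with zero Dirichlet data. By elliptic regularity on annuli and \eqref{eq:growth}, it is smooth on $\overline\Co\setminus\{0\}$ with $|D^jU|\le C_j|x|^{2-j}$. For $X\in C_c^\infty(\R^n\setminus\{0\},\R^n)$, the energy of $U\circ(\id+tX)^{-1}$ has derivative $\int_{\partial\Co}(1-w^2)X\cdot\nu$ at $t=0$, where $w=\Delta U$. Hence $w^2=1$ on $\partial\Co$.

Consequently, the bounded harmonic function $x\cdot\nabla w$ vanishes on $\partial\Co$. Its coefficients with respect to the Dirichlet eigenfunctions of $\Sigma$ have the form $ar^\alpha+br^{-\beta}$ with $\alpha,\beta>0$. They are bounded on $(0,\infty)$, so $x\cdot\nabla w\equiv0$. Therefore $x\cdot\nabla U-2U$ is harmonic in $\Co$. It vanishes on $\partial\Co$ together with its gradient, because $D^2U\,x=w(\nu\cdot x)\nu=0$ there. Hence it vanishes identically, and $U$ is $2$-homogeneous.
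\end{proof}

\section{The Second Variation}

We now derive the stability inequality and transfer it to the sphere. For smooth optimal domains on whose boundary $\Delta u$ is constant, the second variation was studied in \cite{SW}. The boundary term below is present only if $w$ takes both values $\pm1$.

\begin{definition}
A conical solution is stable if
\begin{equation}\label{eq:stab}
 \int_{\partial\Co}|\nabla w|\,(\partial_\nu\phi)^2\le\int_\Co|\Delta\phi|^2
\end{equation}
for all $\phi\in C_c^\infty(\R^n\setminus\{0\})$ which vanish on $\partial\Co$.
\end{definition}

\begin{lemma}\label{lem:stab}
A conical solution which solves \eqref{P0} is stable.
\end{lemma}

\begin{proof}
Extend $w$ continuously to a neighbourhood $V\subset\R^n\setminus\{0\}$ of $\overline\Co\setminus\{0\}$, so that it is locally constant and equal to $\pm1$ outside $\Co$. Choose $X\in C_c^\infty(V,\R^n)$ with $X=-w\,(\partial_\nu\phi)\,\nu$ on $\partial\Co$. By \eqref{eq:bdry}, the function $\psi:=\phi+X\cdot\nabla U$ on $\Co$ vanishes on $\partial\Co$ together with its gradient. We extend it by zero and set, for small $t>0$,
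\[
 v_t:=(U+t\psi)\circ(\id+tX)^{-1},\qquad \Co_t:=(\id+tX)(\Co).
\]
Then $v_t$ vanishes outside $\Co_t$, and $v_t-U\in H^{2,2}$ has compact support in $V\cap B_R$ for some $R$. Green's formula and \eqref{eq:bdry} give $\int w\,\Delta(v_t-U)=-\int_{\partial\Co}|\nabla w|\,w\,v_t$. We apply the identity $a^2+1=(a-w)^2+2wa+1-w^2$ to $a=\Delta v_t$ in $\Co_t$ and to $a=\Delta U$ in $\Co$, and obtain
\begin{equation}\label{eq:second}
 0\le E(v_t,B_R)-E(U,B_R)\le\int_{\Co_t}|\Delta v_t-w|^2-\int_{\Co\setminus\Co_t}(1-w^2)-2\int_{\partial\Co}|\nabla w|\,w\,v_t .
\end{equation}
In $\Co_t\cap\Co$ we have $\Delta v_t-w=t\Delta\phi+O(t^2)$. In $\Co_t\setminus\Co$, a set of measure $O(t)$, this difference is $O(t)$. So the first integral is $t^2\int_\Co|\Delta\phi|^2+O(t^3)$. At a point of $\Co$ with distance $d$ from $\partial\Co$,
\[
 1-w^2=2|\nabla w|\,d+O(d^2),\qquad U=\tfrac12w\,d^2+O(d^3),\qquad \psi=O(d^2).
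\]
Hence the second integral is $t^2\int_{\partial\Co}|\nabla w|(X\cdot\nu)_-^2+O(t^3)$, and $2wv_t=t^2(X\cdot\nu)_+^2+O(t^3)$ on $\partial\Co$. As $(X\cdot\nu)^2=(\partial_\nu\phi)^2$, dividing \eqref{eq:second} by $t^2$ gives \eqref{eq:stab}.
\end{proof}

From now on we write
\[
 \rho:=|\nabla_Sw|\ \text{ on }\overline\Sigma,\qquad \mu:=\frac{n(n-4)}4,\qquad \Ao:=\partial_\tau^2+2\partial_\tau+\Delta_S-\mu .
\]
If $\phi(r\theta)=r^{2-n/2}\psi(\tau,\theta)$ with $\tau=\log r$, then $\Delta\phi=r^{-n/2}\Ao\psi$. Thus stability is equivalent to
\begin{equation}\label{eq:cyl}
 \int_\R\int_{\partial\Sigma}\rho\,(\partial_\nu\psi)^2\le\int_\R\int_\Sigma|\Ao\psi|^2
\end{equation}
for all $\psi\in C_c^\infty(\R\times\overline\Sigma)$ which vanish on $\R\times\partial\Sigma$. Insert $\psi=\zeta(\tau/T)g(\theta)$ with $0\neq\zeta\in C_c^\infty(\R)$, divide by $T$ and let $T\to\infty$. By density, a stable conical solution satisfies
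\begin{equation}\label{eq:sph}
 \int_{\partial\Sigma}\rho\,(\partial_\nu g)^2\le\int_\Sigma|\Delta_Sg-\mu g|^2\qquad\text{for all }g\in H^{2,2}(\Sigma)\cap H^{1,2}_0(\Sigma).
\end{equation}

\section{Nonexistence of Conical Points up to Dimension Six}

We first treat the case of constant $w$, which belongs to the obstacle problem and needs no stability. Then we show that in low dimensions stability forces this case.

\begin{lemma}\label{lem:const}
If $\nabla w\equiv0$, then $\Co=\{x\cdot e>0\}$ and $U=\pm\frac12(x\cdot e)_+^2$ for a unit vector $e$.
\end{lemma}

\begin{proof}
Let $\Sigma'$ be a component of $\Sigma$, on which $w=1$, say. For $\theta\in\partial\Sigma'$, the directional derivative $\partial_{\theta\theta}U$ is $0$-homogeneous and harmonic, with boundary values $(\theta\cdot\nu)^2$. It is therefore nonnegative on $\Sigma'$, and it vanishes at the point $\theta$. Its gradient $\partial_\theta(\nabla\partial_\theta U)$ vanishes there too, being the radial derivative of a $0$-homogeneous field. By Hopf's lemma, $\partial_{\theta\theta}U\equiv0$ on $\Sigma'$.

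Thus every $\theta\in\partial\Sigma'$ is orthogonal to every normal of $\partial\Sigma'$. So the closed hypersurface $\partial\Sigma'$ is an equator $S^{n-1}\cap e^\perp$, and $\Sigma'$ is a hemisphere. On it, $D^2U=e\otimes e$ by the maximum principle. There is no second component, since $\Sigma$ lies on one side of its boundary.
\end{proof}

\begin{theorem}\label{thm:flat}
For $3\le n\le6$, the only stable conical solutions are $\pm\frac12(x\cdot e)_+^2$ with $|e|=1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:const}, it suffices to show $\rho\equiv0$. Suppose that $I:=\int_\Sigma\rho^2>0$. Since $w$ is harmonic on $\Sigma$, \eqref{eq:bdry} gives
\begin{equation}\label{eq:I}
 I=\int_{\partial\Sigma}w\,\partial_\nu w=\int_{\partial\Sigma}\rho .
\end{equation}
The function $\rho$ is Lipschitz. Let $g\in C^2(\overline\Sigma)$ solve
\[
 -\Delta_Sg+(n-2)g=\rho\ \text{ in }\Sigma,\qquad g=0\ \text{ on }\partial\Sigma .
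\]
Then $g\ge0$ and $g\not\equiv0$. Bochner's formula on $S^{n-1}$ reads $\frac12\Delta_S\rho^2=|\nabla_S^2w|^2+(n-2)\rho^2$. For $\rho_\delta:=(\rho^2+\delta^2)^{1/2}$ we have $|\nabla_S\rho_\delta|\le|\nabla_S^2w|$, and therefore
\[
 \Delta_S\rho_\delta\ge(n-2)\frac{\rho^2}{\rho_\delta}\ge(n-2)(\rho_\delta-\delta).
\]
Green's formula now yields
\[
 \int_\Sigma\rho_\delta\,\rho=\int_\Sigma g\bigl(-\Delta_S\rho_\delta+(n-2)\rho_\delta\bigr)+\int_{\partial\Sigma}\rho_\delta|\partial_\nu g|\le(n-2)\,\delta\int_\Sigma g+\int_{\partial\Sigma}\rho_\delta|\partial_\nu g| .
\]
As $\delta\searrow0$, we get $I\le\int_{\partial\Sigma}\rho|\partial_\nu g|$. By \eqref{eq:I} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lower}
 I\le\int_{\partial\Sigma}\rho\,(\partial_\nu g)^2 .
\end{equation}
For $n=3,4,5,6$ we have $\mu=-\frac34,\,0,\,\frac54,\,3$, so that $|\mu|<n-2$. Hence
\[
 \int_\Sigma|\Delta_Sg-\mu g|^2=\int_\Sigma|\Delta_Sg|^2+2\mu|\nabla_Sg|^2+\mu^2g^2<\int_\Sigma|\Delta_Sg-(n-2)g|^2=I .
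\]
Together with \eqref{eq:lower}, this contradicts \eqref{eq:sph}.
\end{proof}

We can now answer our question for the problem \eqref{P}.

\begin{theorem}\label{thm:main}
Let $u$ solve \eqref{P}. If $3\le n\le6$, then $\Ou(u)$ has no conical points. If $n\ge7$, then at each conical point $\partial\Sigma$ is disconnected, and $u$ takes both signs in every neighbourhood of that point.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:blowup}, Lemma~\ref{lem:stab} and Theorem~\ref{thm:flat}. For the second, let $U$ be the limit from Lemma~\ref{lem:blowup}. By Lemma~\ref{lem:const}, $w$ is not constant, so it takes both values $\pm1$ on $\partial\Sigma$. Thus $\partial\Sigma$ is disconnected. By \eqref{eq:bdry}, $U$ takes both signs in $B_1$, and so does $u_k$ for large $k$.
\end{proof}

\section{A Stable Double Cone}

By Lemma~\ref{lem:const}, the simplest candidate for a nonflat solution lives on the exterior of a double cone, with $w=1$ on one sheet and $w=-1$ on the other. We construct it explicitly. Write $x=(x_1,x')$ and
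\[
 s:=\sqrt n\,\frac{x_1}{|x|},\qquad p:=1-\frac{s^2}n,\qquad \Lo F:=pF''-\Bigl(1-\frac1n\Bigr)sF' .
\]
Then $|\nabla s|^2=np/|x|^2$, and $\Delta_SF=n\Lo F$ for functions $F$ of $s$. For $|s|<\sqrt n$ we define
\[
 W(s):=\int_0^sp(\sigma)^{-\frac{n-1}2}d\sigma,\qquad m(s):=\frac n{n-2}\,\frac{s\,p\,W'}{W}-s^2 .
\]
The function $W$ is odd with $\Lo W=0$, and $m$ is even and smooth.

\begin{lemma}\label{lem:cone}
Suppose $0<s_0<\sqrt n$, $m'(s_0)=0$ and $m(s_0)<-1$. Then
\[
 U:=\frac{|x|^2}n\,G(s)\,\chi_{\{|s|<s_0\}},\qquad G:=\frac{W\cdot(m-m(s_0))}{2W(s_0)\,(-1-m(s_0))},
\]
is a conical solution on $\Co=\{|s|<s_0\}$, with $w=W/W(s_0)$.
\end{lemma}

\begin{proof}
Let $Y:=spW'$. Since $|x|^{4-n}Y=\sqrt n\,x_1|x'|^{3-n}$ is harmonic, $(\Lo+2)Y=\frac{4(n-2)}nY$. Moreover, $(\Lo+2)(s^2W)=2W+4Y$. Hence
\begin{equation}\label{eq:ode}
 (\Lo+2)(Wm)=-2W .
\end{equation}
It follows that $\Delta U=(\Lo+2)G=W/W(s_0)$ in $\Co$. This function is harmonic and equals $\pm1$ at $\pm s_0$, where $G=G'=0$.
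\end{proof}

For even $n$, these functions are elementary in $t:=x_1/|x'|$ and $y:=t^2$. Indeed,
\begin{equation}\label{eq:y}
 \frac W{\sqrt n}=\int_0^t(1+\sigma^2)^{\frac{n-4}2}d\sigma=:t\,Q(y),\qquad \frac mn=\frac{(1+y)^{\frac{n-4}2}}{(n-2)\,Q(y)}-\frac y{1+y}.
\end{equation}

\begin{remark}
For $n=6$ we have $Q=1+y/3$, and $m$ has the critical point $y=3+2\sqrt6$ with value $3\sqrt6-9<-1$. So stability cannot be dropped from Theorem~\ref{thm:flat}.
\end{remark}

\begin{theorem}\label{thm:ten}
For $n=10$ there is a stable conical solution on a cone $\{x_1^2<y_0|x'|^2\}$ with $0<y_0<2$.
\end{theorem}

\begin{proof}
Here $Q=1+y+\frac35y^2+\frac17y^3$. By \eqref{eq:y}, $dm/dy$ has the sign of
\[
 (1+y)^4\bigl(2+\tfrac45y+\tfrac6{35}y^2\bigr)-8Q^2 .
\]
At $y=2$ this equals $\frac{2430}7-8\bigl(\frac{229}{35}\bigr)^2>0$, and $m=\frac{4725}{916}-\frac{20}3<-1$. Since $m>0$ at $y=0$, the minimum of $m$ over $0\le y\le2$ is less than $-1$ and is attained at an interior point $y_0$. Lemma~\ref{lem:cone} provides the conical solution.

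To verify \eqref{eq:cyl}, we reduce it to one variable. Let $\langle\cdot\rangle$ denote integration in $\tau$ followed by averaging over the group $O(1)\times O(9)$, which preserves $\Sigma$ and acts transitively on $\partial\Sigma$. The functions $g:=\langle\psi^2\rangle^{1/2}$ and $f:=\langle|\Ao\psi|^2\rangle^{1/2}$ are Lipschitz on $\overline\Sigma$. Where $g>0$, we have $|\nabla_Sg|^2\le\langle|\nabla_S\psi|^2\rangle$, and thus
\[
 g\,\Delta_Sg\ge\langle\psi\,\Delta_S\psi\rangle=\langle\psi\,\Ao\psi\rangle+\langle(\partial_\tau\psi)^2\rangle+\mu g^2\ge\mu g^2-fg .
\]
Let $\bar g\ge0$ solve $-\Delta_S\bar g+\mu\bar g=f$ with zero boundary values. As $\mu=15>0$, the maximum principle gives $g\le\bar g$. Hence $\langle(\partial_\nu\psi)^2\rangle\le(\partial_\nu\bar g)^2$ on $\partial\Sigma$.

The function $|x'|^{-5}+5x_1^2|x'|^{-7}$ is harmonic in $\Co$ and homogeneous of degree $-5$. Its restriction $\eta=(1+y)^{5/2}(1+5y)$ to $\Sigma$ therefore satisfies $\Delta_S\eta=\mu\eta$. On $\partial\Sigma$, the functions $\rho$, $\eta$ and $\partial_\nu\bar g$ are constant. By Green's formula,
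\[
 \int_{\partial\Sigma}\eta^2\int_{\partial\Sigma}(\partial_\nu\bar g)^2=\Bigl(\int_{\partial\Sigma}\eta\,\partial_\nu\bar g\Bigr)^2=\Bigl(\int_\Sigma\eta f\Bigr)^2\le\int_\Sigma\eta^2\int_\Sigma f^2 .
\]
So \eqref{eq:cyl} holds provided that
\begin{equation}\label{eq:crit}
 \rho|_{\partial\Sigma}\int_\Sigma\eta^2\le\int_{\partial\Sigma}\eta^2 .
\end{equation}
In the variable $t$, the measure of $S^9$ is $|S^8|(1+t^2)^{-5}dt$. With $y=y_0$ we have $|\partial\Sigma|=2|S^8|(1+y)^{-4}$ and $\rho|_{\partial\Sigma}=(1+y)^4/(\sqrt y\,Q(y))$. Thus \eqref{eq:crit} becomes
\[
 (1+y)^3\bigl(1+\tfrac{10}3y+5y^2\bigr)\le(1+5y)^2Q(y).
\]
The right hand side minus the left hand side is
\[
 \tfrac{14}3\,y+y^2\bigl(\tfrac{88}5-\tfrac{10}7y^3\bigr)+y^3\bigl(\tfrac{36}7-\tfrac{40}{21}y\bigr),
\]
and each of the three terms is positive for $0<y\le2$.
\end{proof}

\section{Minimality of the Double Cone in High Dimensions}

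Stability only concerns small deformations. In this section we compare the double cone with all competitors, of any sign and topology. The constants $c,C>0$ are independent of $n$ and of the parameter $A$ introduced below. We begin with the shape of $G$ for large $n$.

\begin{lemma}\label{lem:large}
For all large $n$ there is an $s_0=s_0(n)$ as in Lemma~\ref{lem:cone}. As $n\to\infty$, $s_0$ converges to some $s_\infty>0$, and $W$ and $G$ converge in $C^\infty_{loc}(\R)$. Moreover, for some $0<c<s_\infty/2$,
\begin{equation}\label{eq:G}
 G(s)\ge c\,s\,(s_0-s)^2\ \text{ on }[0,s_0],\qquad G'\ge c\ \text{ on }[-c,c].
\end{equation}
\end{lemma}

\begin{proof}
In $C^\infty_{loc}(\R)$ we have
\[
 W\to W_\infty:=\int_0^se^{\sigma^2/2}d\sigma,\qquad m\to m_\infty:=\frac{sW_\infty'}{W_\infty}-s^2 .
\]
Integration by parts gives $W_\infty=e^{s^2/2}\bigl(s^{-1}+s^{-3}+3s^{-5}+O(s^{-7})\bigr)$ as $s\to\infty$. Hence $m_\infty=-1-2s^{-2}+O(s^{-4})$, while $m_\infty(0)=1$. So $m_\infty$ attains a minimum less than $-1$. Let $s_\infty$ be the smallest positive point where it does.

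The limit of \eqref{eq:ode} shows $m_\infty''(s_\infty)=-2(1+m_\infty(s_\infty))>0$. Therefore $m$ has critical points $s_0(n)\to s_\infty$ with $m(s_0)<-1$. The quotients $G/(s(s_0-s)^2)$ converge locally uniformly to a continuous function which is positive on $[0,s_\infty]$. This implies \eqref{eq:G}.
\end{proof}

Let $U$ and $\Co$ be given by this $s_0$. On $K:=\R^n\setminus\overline\Co$ we put $w:=\operatorname{sign}x_1$. Fix an even $\zeta\in C_c^\infty(\R)$ with $\zeta=1$ on $[0,s_\infty+1]$. For large $n$ and $1\le A\le\sqrt n$ we define
\[
 \Theta:=-\frac{\zeta\,W^2}{2W(s_0)^2},\qquad X:=\nabla\bigl(A\log|x|+\Theta(s)\bigr),\qquad N\phi:=\Delta\phi+\dv(\phi X).
\]
Each derivative of $\Theta$ with respect to $s$ is bounded independently of $n$. The half-space solution minimizes $E$ because $|\Delta v|^2+\chi_{\Ou(v)}\ge2\Delta v$, cf.~\cite{GM2}. We will use this inequality in $K$ with $N$ in place of $\Delta$. The term $\Theta$ absorbs the jump of $\nabla w$ across $\partial\Co$, and the term $A\log|x|$ produces a coercive remainder.

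\begin{lemma}\label{lem:N}
Let $\phi\in H^{2,2}_0(B_R)$ and $H(\phi):=\int|x|^{-2}|\nabla\phi|^2$. For large $n$,
\begin{align}
 \int_\Co w\,\Delta\phi&=-\int_Kw\,N\phi,\label{eq:lin}\\
 \int|\Delta\phi|^2&\ge\int|N\phi|^2+(A-C)\,n\,H(\phi).\label{eq:quad}
\end{align}
\end{lemma}

\begin{proof}
Hardy's inequalities give $H(\phi)\le\frac4{(n-2)^2}\int|D^2\phi|^2$ and
\begin{equation}\label{eq:hardy}
 \int\frac{\phi^2}{|x|^4}\le\frac4{(n-4)^2}\,H(\phi).
\end{equation}
So all terms are continuous on $H^{2,2}_0(B_R)$. Since $n\ge5$, we may assume by density that $\phi\in C_c^\infty(B_R\setminus\{0\})$.

In $\Co$ we have $\Theta=-w^2/2$. Hence $w\,X\cdot\nu=-\partial_\nu w$ on $\partial\Co$, the derivative being taken from inside $\Co$. The divergence theorem in $K$ and Green's formula in $\Co$ give
\[
 -\int_Kw\,N\phi=\int_{\partial\Co}w\,(\partial_\nu\phi+\phi\,X\cdot\nu)=\int_{\partial\Co}w\,\partial_\nu\phi-\phi\,\partial_\nu w=\int_\Co w\,\Delta\phi .
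\]

For \eqref{eq:quad}, let $b:=\dv X=|x|^{-2}\bigl(A(n-2)+n\Lo\Theta\bigr)$. Integration by parts shows
\begin{equation}\label{eq:rellich}
 \int|\Delta\phi|^2-|N\phi|^2=\int b\,|\nabla\phi|^2+2\,\nabla\phi\cdot DX\,\nabla\phi+2\phi\,\nabla b\cdot\nabla\phi-(X\cdot\nabla\phi+b\phi)^2 .
\end{equation}
Denote the operator norm by $\|\cdot\|$. From $|\nabla s|\le\sqrt n/|x|$, $\|D^2s\|\le6\sqrt n/|x|^2$ and $A\le\sqrt n$ we obtain
\[
 |X|\le\frac{C\sqrt n}{|x|},\qquad \|DX\|+\Bigl|b-\frac{An}{|x|^2}\Bigr|\le\frac{Cn}{|x|^2},\qquad |b|+|x||\nabla b|\le\frac{Cn^{3/2}}{|x|^2}.
\]
Thus the first term on the right of \eqref{eq:rellich} contributes at least $(A-C)nH(\phi)$. By \eqref{eq:hardy}, each of the other three is at most $CnH(\phi)$ in absolute value.
\end{proof}

The next lemma shows that the right hand side of \eqref{eq:quad} pays for all the volume which a competitor saves inside $\Co$.

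\begin{lemma}\label{lem:point}
There are constants $A_0$ and $\kappa$ such that, for large $n$ and $A_0\le A\le\sqrt n$,
\[
 |NU|^2+\kappa\,n\,\frac{|\nabla U|^2}{|x|^2}\ge1\qquad\text{in }\Co .
\]
\end{lemma}

\begin{proof}
In $\Co$ we compute
\[
 NU=AG+F,\qquad F:=w+p\,\Theta'G'+G\,\Lo\Theta .
\]
The function $F$ is odd, does not depend on $A$, and satisfies $|F''|\le C$. At $s_0$ we have $G=G'=0$, $pG''=w=1$ and $\Theta'=-w'$. Hence $F(s_0)=1$ and $F'(s_0)=0$. By \eqref{eq:G},
\[
 NU\ge1+(cAs-C)(s_0-s)^2\qquad\text{on }[0,s_0].
\]
So $|NU|\ge1$ for $c\le|s|<s_0$ if $A\ge A_0:=1+C/c^2$. For $|s|\le c$ we have $n|x|^{-2}|\nabla U|^2\ge p\,G'^2\ge c^2/2$, and we take $\kappa:=2/c^2$.
\end{proof}

\begin{theorem}\label{thm:min}
There is an $n_0$ such that for every $n\ge n_0$ the conical solution $U$ on $\{|s|<s_0\}$ solves \eqref{P0}. More precisely,
\[
 E(U+\phi,B_R)-E(U,B_R)\ge n\int\frac{|\nabla\phi|^2}{|x|^2}\,dx
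\]
for all $R>0$ and $\phi\in H^{2,2}_0(B_R)$. The free boundary of $U$ is a double cone, and its vertex is the only branch point.
\end{theorem}

\begin{proof}
Fix $A\ge A_0$ with $A-C\ge\kappa+1$, where $C$ is the constant in \eqref{eq:quad}, and let $n\ge A^2$ be large. Put $Z:=\{U+\phi=0\}$. By Lemma~\ref{lem:N},
\begin{align*}
 E(U+\phi,B_R)-E(U,B_R)&=\int|\Delta\phi|^2+2\int_\Co w\,\Delta\phi+|K\setminus Z|-|\Co\cap Z|\\
 &\ge nH(\phi)+\int_K\Bigl(|N\phi|^2-2w\,N\phi+\chi_{K\setminus Z}\Bigr)\\
 &\qquad+\int_\Co\Bigl(|N\phi|^2+\kappa\,n\,\frac{|\nabla\phi|^2}{|x|^2}-\chi_Z\Bigr).
\end{align*}
On $K\setminus Z$ the first integrand equals $(N\phi-w)^2$. On $K\cap Z$ we have $\phi=0$, so it vanishes almost everywhere. The second integrand is clearly nonnegative outside $Z$. Almost everywhere on $\Co\cap Z$ we have $\nabla\phi=-\nabla U$ and $N\phi=-NU$, so it is nonnegative by Lemma~\ref{lem:point}. This proves the inequality.

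By \eqref{eq:G}, $U$ has the sign of $x_1$ in $\Co$, and $\nabla U\ne0$ on $\Co\cap\{x_1=0\}$. This gives the last claim.
\end{proof}

\begin{remark}\label{rem:open}
By Theorems~\ref{thm:flat} and~\ref{thm:ten}, the first dimension $n\ge3$ with a nonflat stable conical solution lies between $7$ and $10$. For minimizers it lies between $7$ and $n_0$, and we have not computed $n_0$. Theorem~\ref{thm:min} shows that the blow-up problem does not exclude conical points in high dimensions, but we have not constructed a container in which a solution of \eqref{P} has one. Finally, cones with edges, such as the product of the planar corner of \cite{LN} with $\R^{n-2}$, are not regular cones and are not covered by Theorem~\ref{thm:main}.
\end{remark}

\end{document}
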